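# Hironaka-type networks with semialgebraic inputs need only linearly many secondaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hironaka network feeds the $m$ primary invariants of a group action to a neural network and combines the outputs linearly with the secondary invariants. The number of secondaries is not bounded by any function of $m$. We show that if the $m$ inputs may be continuous semialgebraic invariants, rather than polynomials, then $3m-2$ invariant polynomials over $\mathbb R$, or $5m-2$ over $\mathbb C$, can replace the secondaries. This holds for every linear action whose invariant algebra is finitely generated of Krull dimension $m\ge2$. The resulting networks approximate every continuous function of the generators, uniformly on compact sets. For infinitely many $m$, some action needs at least $m-2$ such multipliers, and for $n$ identical particles in four dimensions the optimal number is $\Theta(n)$. The main step is topological: every compact triangulated pseudomanifold of dimension $D\ge1$ has a continuous semialgebraic map to $\mathbb R^D$ with at most $2D$ points in each fibre.

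## 1 Introduction

A simple way to teach a machine about a symmetry is to show it only invariant quantities. The generators of the invariant polynomials are natural candidates, but they usually obey relations, so the machine receives more inputs than the data have degrees of freedom.

Haddadin [1], building on [2], removed this redundancy with a *Hironaka decomposition* (HD) of the invariant algebra, $\bigoplus_{k=1}^p\eta_k\,\mathbb C[\theta_1,\dots,\theta_m]$. In an HD network the primaries $\theta_s$ enter the hidden layer, while the secondaries $\eta_k$ only multiply its outputs:

$$
\hat f(x)=\sum_{k=1}^p\eta_k(x)\sum_{i=1}^N c_{ki}\,\sigma\Big(\sum_s w_{is}\theta_s(x)+h_i\Big).\tag{1}
$$

The price is the number $p$. It reaches $72$ in the four-particle examples of [1], where the advantage of these networks appears only once the width is comparable to $p$.

In this work we ask how small $p$ can be if we keep the form (1) and the number of inputs, but choose $\theta$ and $\eta$ freely. We find that **$p=3m-2$ suffices over $\mathbb R$ and $p=5m-2$ over $\mathbb C$**, whenever the invariant algebra is finitely generated of Krull dimension $m\geq2$. The multipliers are still polynomials. The inputs are continuous and semialgebraic, and over $\mathbb C$ they cannot in general be polynomials. We also show that linear growth is unavoidable, both in the worst case and for Lorentz and permutation symmetry in four dimensions.

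The underlying problem is to map the space of orbits to a Euclidean space *of the same dimension* with small fibres. With one spare dimension, general position does this. Without it the task can be impossible, even for graphs of degree three. We show that it is possible whenever the space does not branch in codimension one.

Section 2 formulates the problem. Section 3 proves the topological theorem, and Section 4 turns it into an approximation theorem. Section 5 gives the lower bounds, and Section 6 discusses limitations and open questions.

Among earlier results, Yarotsky [3] proved universality for networks whose inputs generate the invariants of a compact group. About $2m$ inputs suffice when generators are replaced by separating invariants [4, 5]. The interpretation of the number of secondaries as a number of sheets is classical; see [6] for a recent account. The closest topological result is Gromov's linear bound on fibre size for smooth $D$-manifolds [7] ($4D$, quoted from memory and not used below). Karasev [8] gave linear lower bounds for certain projective spaces. Spaces of orbits are usually singular, and we know of no earlier bound for them that depends only on the dimension.

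## 2 Setting the stage: inputs and multipliers

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and put $\delta=\dim_{\mathbb R}\mathbb K$. Let $G$ act linearly on a finite-dimensional $\mathbb K$-vector space $V$. We assume that $\mathbb K[V]^G$ is finitely generated, as it is for reductive groups. Write $g=(g_1,\dots,g_r):V\to\mathbb K^r$ for a set of homogeneous minimal algebra generators, and $m$ for the Krull dimension. Any HD has $m$ primaries.

We call a continuous function $V\to\mathbb K$ *admissible* if it is constant on the fibres of $g$. Every continuous function that networks built on polynomial invariants can approximate is admissible. All continuous invariants are admissible for compact groups over $\mathbb R$, where the fibres of $g$ are orbits. The same holds for rational actions of linearly reductive groups over $\mathbb C$, where any two orbit closures in a fibre meet [9]. The latter is the setting of the approximation theorems in [1].

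We fix a continuous activation $\sigma:\mathbb K\to\mathbb K$, not a polynomial if $\mathbb K=\mathbb R$ and not polyharmonic if $\mathbb K=\mathbb C$. Networks with one hidden layer are then dense in the continuous functions on any compact subset of $\mathbb K^m$ [10, 11].

**Definition 2.1 (Universal pair).** Let $\theta:V\to\mathbb K^{m'}$ and $\eta:V\to\mathbb K^p$ be continuous and invariant. We call their components *inputs* and *multipliers*. The pair is *universal* if every admissible function can be approximated by functions of the form (1), uniformly on compact sets.

The pair is fixed in advance. It depends neither on the target function nor on the accuracy.

**Lemma 2.1.** *Let $(\theta,\eta)$ be universal. If $x_1,\dots,x_j$ have the same image under $\theta$ and distinct images under $g$, then $\eta(x_1),\dots,\eta(x_j)$ are linearly independent. In particular $j\le p$, and $(\theta,\eta)$ separates any two points that $g$ separates.*

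*Proof:* On these points, every function (1) lies in the span of the $\eta_k$, and so does every limit of such functions. Polynomials in $g$ take arbitrary values there. Hence the matrix $(\eta_k(x_i))$ has rank $j$. $\square$

For an example, let the $k$-th roots of unity act on $\mathbb C^m$ by scalars, and take a universal pair with $m$ polynomial, or even holomorphic, inputs. The fibres of $\theta$ are finite by the lemma. Each component of $\theta-\theta(0)$ vanishes to order at least $k$, so the local degree at the origin is at least $k^m$. Some fibre therefore contains at least $k^{m-1}$ orbits, and

$$p\ge k^{m-1}.$$

So over $\mathbb C$, a bound in terms of $m$ alone requires a wider class of inputs.

A map is *semialgebraic* if its graph is described by finitely many real polynomial equations and inequalities. We use the following standard facts [12]:

- First-order formulas define semialgebraic sets.
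- Compact semialgebraic sets can be triangulated semialgebraically.
- Semialgebraic maps do not raise dimension. The dimension of the domain is at most that of the image plus the largest dimension of a fibre.
- A positive semialgebraic function of $c>0$ exceeds some power of $c$ near zero.

## 3 Maps with small fibres

**Theorem 3.1 (Small fibres).** *Let $D\ge1$. Let $X$ be a finite simplicial complex of dimension at most $D$ in which every $(D-1)$-simplex lies in at most two $D$-simplices. Then there is a continuous semialgebraic map $X\to\mathbb R^D$ with at most $2D$ points in each fibre.*

For $D=1$ the components of $X$ are points, arcs and circles, and the claim is clear. We assume $D\ge2$ from now on.

The model is the familiar way to flatten a surface: take a Morse function, then stack the circles of each level set at different heights. We slice $X$ into surfaces by a map $b$ to $\mathbb R^{D-2}$, slice these into curves by a function $u$, and stack the curves by a function $h$. All the singularities of $X$ are placed at minima of $u$, where the curves shrink to points.

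### 3.1 Slicing into polygons

We may enlarge $X$. Attach a cone to each $(D-1)$-simplex that lies in no $D$-simplex. Subdivide barycentrically, and colour each new vertex by the dimension of the face it represents. Finally, glue two copies along the subcomplex generated by the $(D-1)$-simplices that lie in only one $D$-simplex.

Now every $(D-1)$-simplex, or *facet*, lies in exactly two $D$-simplices. The colouring gives a simplicial map to the standard simplex

$$\Delta=\{t\in\mathbb R^{D+1}:t_i\ge0,\ \textstyle\sum_i t_i=1\}$$

which is injective on each simplex. We use it to identify each $D$-simplex $\tau$ with $\Delta$, and to measure lengths there. A facet $e$ has *colour* $i(e)$ if $t_{i(e)}=0$ on it. Let $S$ be the $(D-2)$-skeleton of $X$.

Choose a plane $\Pi\subset\{\sum t_i=0\}$ on which any two coordinates $t_i$ are linearly independent. Projection along $\Pi$ maps $\Delta$ onto a polytope $B\subset\mathbb R^{D-2}$ and gives a map $b:X\to B$. This map is injective on each simplex of $S$, so it is finite-to-one on $S$.

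Let $P(b)\subset\Delta$ be the fibre over $b\in B$. No two of its defining lines are parallel, so it is either a point or a convex polygon with non-empty interior. Its vertices are exactly its points with at least two vanishing coordinates. Being a slice of a polytope, it depends continuously on $b$ in the Hausdorff metric [13].

Relabel the colours by $\mathbb Z/(D+1)$ so that the functionals $t_i|_\Pi$ occur in cyclic order. They sum to zero, so the angles between consecutive ones are less than $\pi$. Hence $t_i+t_{i+1}$ has a unique minimiser $v_i(b)$ on $P(b)$, which is continuous and semialgebraic in $b$.

The segments $[v_{i-1},v_i]$ run once around the boundary of $P(b)$. Some may be points. Those of positive length are the sides $P(b)\cap\{t_i=0\}$. Put

$$
\lambda_i=|v_i-v_{i-1}|,\qquad \lambda=\sum_i\lambda_i,\qquad a_i=\frac{v_{i-1}+v_i}2,\qquad o=\frac1{D+1}\sum_i v_i .
$$

When $\lambda(b)>0$, the point $o(b)$ is interior to $P(b)$.

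### 3.2 Slicing into curves

A *corner* is a pair $\omega=(\tau,j)$, with $\tau$ a $D$-simplex and $j\in\mathbb Z/(D+1)$. A *flag* is a pair $(\omega,e)$, where $e$ is the facet of $\tau$ of colour $j$ or $j+1$. Each corner belongs to two flags, and each facet to four. A flag determines a possibly degenerate triangle

$$T_{\omega,e}(b)=[v_j(b),\,a_{i(e)}(b),\,o(b)]\subset\tau .$$

These triangles subdivide the copy of $P(b)$ in $\tau$.

Give each facet a parameter $\kappa_e\in(0,1)$, and put $u_e(b)=\kappa_e\lambda_{i(e)}(b)$. Define $u$ to be affine on each triangle, with

$$u(v_j)=0,\qquad u(a_{i(e)})=u_e(b),\qquad u(o)=\lambda(b).$$

This is consistent on degenerate triangles, and the two simplices containing a facet give the same values on it. Setting $u=0$ on $S$, we obtain a semialgebraic function on $X$ whose zero set is $S$. It is continuous, because each $\tau$ is a quotient of finitely many compact spaces $B\times(\text{triangle})$, on which $u$ is continuous.

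The map $(b,u)$ sends $X\setminus S$ into

$$Y=\{(b,c):b\in B,\ 0<c\le\lambda(b)\}\subset\mathbb R^{D-1}.$$

Its fibre $F_y$ over $y=(b,c)$ is a union of segments $I_{\omega,e}(y)\subset T_{\omega,e}(b)$, one for each flag. Writing $v=v_j$ and $a=a_{i(e)}$, the endpoints are

$$
x_\omega=v+\frac c\lambda(o-v),\qquad
x_{\omega,e}=\begin{cases}v+\dfrac c{u_e}(a-v),&c\le u_e,\\[2mm] a+\dfrac{c-u_e}{\lambda-u_e}(o-a),&c\ge u_e.\end{cases}\tag{2}
$$

They are continuous on $Y$.

The four points $x_{\omega,e}$ of a facet coincide in pairs. For $c\ge u_e$ the pairs share $\tau$, and for $c\le u_e$ they share $j$. At $c=u_e$ all four meet in a saddle.

### 3.3 The last coordinate

We first treat $S$. Regard $X$ as a subset of a Euclidean space. The $D$-tuples of distinct points of $S$ with a common value of $b$ form a set of dimension at most $D-2$. For each such tuple, the equations $H(x_1)=\dots=H(x_D)$ are $D-1$ independent linear conditions on a polynomial $H$ of degree less than $D$. So a generic $H$ satisfies them for no tuple. We fix such an $H$, and then

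$$(b,H)\text{ is at most }(D-1)\text{-to-one on }S.\tag{3}$$

Off $S$, the last coordinate will be a shortest-path distance. Choose parameters $\alpha_\omega,\beta_e\in(0,1)$, one for each corner and each facet, and let $\epsilon\in[0,1]$. Form a finite graph whose vertices are the corners and the flags, with the following edges.

| Edge | Joins | Weight |
|---|---|---|
| arc | $\omega$ and $(\omega,e)$ | $\epsilon\cdot\operatorname{length}I_{\omega,e}(y)$ |
| inner link | two flags of $e$ sharing $\tau$ | $\beta_e\max(u_e/c-1,\,0)$ |
| outer link | two flags of $e$ sharing $j$ | $\beta_e\max(c/u_e-1,\,0)$ |

The last weight is $\infty$ when $u_e=0$. The graph is fixed, and its weights are continuous functions from $Y\times[0,1]$ to $[0,\infty]$.

Give each corner the starting cost

$$\ell_\omega(y)=H(x_\omega(y))+\alpha_\omega c,$$

and define the *potential* of a vertex $\nu$ by

$$d(\nu)=\min_\omega\big(\ell_\omega(y)+\operatorname{dist}(\omega,\nu)\big).$$

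Potentials are continuous and semialgebraic in $(y,\epsilon)$. They are uniformly bounded, since every flag is joined to a corner by an arc. For $x\in I_{\omega,e}(y)$, put

$$
h_\epsilon(x)=\min\big(d(\omega)+\epsilon|x-x_\omega|,\ \ d(\omega,e)+\epsilon|x-x_{\omega,e}|\big).\tag{4}
$$

**Lemma 3.2.** *Formula (4) defines a continuous semialgebraic function of $(x,\epsilon)\in(X\setminus S)\times[0,1]$. Moreover, $|h_\epsilon-H|\le Mu$ for a constant $M$ independent of $\epsilon$.*

*Proof:* At an endpoint of a segment, (4) equals the potential of the corresponding vertex. Two segments of $F_y$ can meet only at endpoints. So for consistency it suffices to join any two vertices located at the same point $x$ by a path of weight zero. There are three cases.

- If $x=o$, all segments in that simplex are points, and all its inner links have weight zero.
- Suppose $x\ne o$ lies on a spoke $[v_j,o]$. The indices giving this spoke form a cyclic interval. The sides between them have length zero, so their arcs and inner links have weight zero.
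- Otherwise, the vertices at $x$ are two or four flags of a single facet, joined by links of weight zero.

Thus $h_\epsilon$ is well defined. It is continuous on each of the finitely many sets $\bigcup_y I_{\omega,e}(y)$, which form a closed cover of $X\setminus S$.

For the estimate, note that $|o-v|$ and $|o-a|$ are at most $\lambda$, while $|a-v|=u_e/(2\kappa_e)$. By (2), each segment $I_{\omega,e}$ lies within $O(c)$ of $v_j$.

Consider a simple path realising $h_\epsilon(x)$. Its arcs have length $O(c)$, and its links of weight zero join equal points. Any other link on it has bounded weight, because potentials are bounded. For such a link $0<u_e=O(c)$. The side $[v_{i(e)-1},v_{i(e)}]$ then has length $O(c)$ and belongs to both simplices containing $e$, so the ends of the link are $O(c)$ apart in $X$.

The number of steps is bounded. Hence the path starts at a point $x_{\omega'}$ within $O(c)$ of $x$, and

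$$h_\epsilon(x)\ge\ell_{\omega'}\ge H(x)-O(c).$$

In the other direction, $h_\epsilon(x)\le\ell_\omega+|x-x_\omega|\le H(x)+O(c)$. $\square$

For fixed $y$ the graph can be simplified without changing any distance. At each facet, contract the two inner links if $c\ge u_e$, and the two outer links otherwise. Every vertex now meets exactly two arcs, so the arcs form disjoint *circles*. The remaining two links of $e$ become parallel edges of equal weight. We keep one and call it the *bridge* of $e$. Its weight is $\beta_eq_e(y)$, where

$$q_e(y)=\max(c/u_e,\ u_e/c)-1\in[0,\infty].$$

### 3.4 General position

Set $\epsilon=0$, so that the potential is constant on each circle. For $(y,z)\in Y\times\mathbb R$, we record three kinds of coincidence:

- $A(y,z)$ is the set of corners with $\ell_\omega(y)=z$.
- $C(y)$ is the set of facets with $q_e(y)=0$, that is, with $u_e(b)=c$.
- $E(y,z)$ is the set of facets with $q_e(y)>0$ whose bridge has potentials $z$ and $z-\beta_eq_e(y)$ at its two ends.

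**Lemma 3.3.** *For generic parameters $(\alpha,\beta,\kappa)$, every $(y,z)\in Y\times\mathbb R$ satisfies*

$$|A(y,z)|+|C(y)|+|E(y,z)|\le D.$$

*Proof:* Suppose that $A\subset A(y,z)$, $C\subset C(y)$ and $E\subset E(y,z)$ have $D+1$ elements in total. Note that $C$ and $E$ are disjoint.

For $e\in E$, choose a simple path realising the potential at the lower end of its bridge. Let $\omega(e)$ be its starting corner, and let $J(e)$ be its set of bridges of positive weight. Its starting cost and the potentials of all its vertices are less than $z$. Hence $\omega(e)\notin A$ and $J(e)\cap E=\emptyset$. Also $J(e)\cap C=\emptyset$, since bridges in $C$ have weight zero. We have

$$
\begin{aligned}
\alpha_\omega&=\big(z-H(x_\omega(y))\big)/c&&(\omega\in A),\\
\kappa_e&=c/\lambda_{i(e)}(b)&&(e\in C),\\
\beta_e&=\Big(z-\ell_{\omega(e)}(y)-\sum_{e'\in J(e)}\beta_{e'}q_{e'}(y)\Big)\Big/q_e(y)&&(e\in E).
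\end{aligned}
$$

The point $x_\omega$ involves no parameter, and $q_e$ involves only $\kappa_e$. So none of the $D+1$ parameters on the left occurs on the right. They are therefore semialgebraic functions of the remaining parameters and of $(y,z)\in\mathbb R^D$.

For fixed $A,C,E,\omega(e),J(e)$, the offending parameters thus lie in a set of codimension at least one. There are only finitely many such choices. $\square$

We fix generic parameters for the rest of the Section.

### 3.5 Counting the points of a fibre

**Lemma 3.4.** *For every $c_0>0$ there is an $\epsilon_0\in(0,1]$ with the following property. If $y=(b,c)\in Y$, $c\ge c_0$ and $0<\epsilon\le\epsilon_0$, then $h_\epsilon$ takes each value at most $2D$ times on $F_y$.*

*Proof:* Suppose not. Then there are $\epsilon_n\to0$, points $y_n$ with $c_n\ge c_0$, and values $z_n$ taken more than $2D$ times by $h_{\epsilon_n}$ on $F_{y_n}$. The set $Y\cap\{c\ge c_0\}$ is compact and the $z_n$ are bounded, so we may assume that $(y_n,z_n)\to(y,z)\in Y\times\mathbb R$.

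For each $n$, choose a shortest-path forest in the graph of circles and bridges. Its roots are corners with $d(\omega)=\ell_\omega$. Direct its edges away from the roots. Call a vertex a *port* if it is a root or the head of a bridge in the forest. Label each root by its corner and each other port by the facet of its bridge. Distinct ports have distinct labels.

Let $x\in F_{y_n}$ satisfy $h_{\epsilon_n}(x)=z_n$. Take a vertex attaining the minimum in (4), and follow the forest backwards from it to the first port $\nu$. This uses only arcs, so $x$ lies on the circle through $\nu$. Since the path is a shortest one,

$$z_n=d(\nu)+\epsilon_n\cdot(\text{distance from }\nu\text{ to }x\text{ along that circle}).$$

At most two points of a circle lie at a given distance from $\nu$. So at least $D+1$ ports occur in this way, and each has potential $z_n+O(\epsilon_n)$. Passing to a subsequence, we may assume that $D+1$ of their labels are the same for all $n$.

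If such a label is a corner $\omega$, then $\ell_\omega(y_n)\to z$, so $\omega\in A(y,z)$.

If it is a facet $e$, the potential at the head of its bridge tends to $z$, and the potential at the tail is smaller by $\beta_eq_e(y_n)$. If $q_e(y)=0$, then $e\in C(y)$. Otherwise the same links of $e$ are contracted at $y$ and at $y_n$ for large $n$. Continuity of the potentials then gives $e\in E(y,z)$.

This produces $D+1$ coincidences at $(y,z)$, contrary to Lemma 3.3. $\square$

*Proof of Theorem 3.1:* Let $\epsilon_*(c_0)$ be the supremum of the values $\epsilon_0$ allowed in Lemma 3.4. It is positive, non-decreasing and semialgebraic. So there are $\gamma>0$ and a positive integer $k$ with $\gamma c^k<\epsilon_*(c)$ for $0<c\le\max\lambda$. Define

$$
h(x)=\begin{cases}h_{\gamma u(x)^k}(x),&x\notin S,\\ H(x),&x\in S.\end{cases}
$$

By Lemma 3.2, the map $(b,u,h):X\to\mathbb R^D$ is continuous and semialgebraic. Its fibres with $u=0$ have at most $D-1$ points, by (3). Its other fibres have at most $2D$ points, by Lemma 3.4. $\square$

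## 4 Approximation theorems

We now return to invariants. Let $Z\subset\mathbb K^r$ be the zero set of the relations among the generators, so that $g(V)\subset Z$.

**Theorem 4.1 (Inputs).** *Suppose that $\mathbb K[V]^G$ is finitely generated of Krull dimension $m\ge2$. There is a continuous semialgebraic map $\Theta:Z\to\mathbb K^m$ with at most $2\delta m-2$ points in each fibre, such that $\Theta\circ g$ is positively homogeneous of degree one.*

*Proof:* The algebra $\mathbb K[V]^G=\mathbb K[V]\cap\mathbb K(V)^G$ is integrally closed, so its singular locus has codimension at least two. Hence $Z$ is a real manifold of dimension $\delta m$ outside a closed semialgebraic set of dimension at most $\delta m-2$.

Let $s>0$ act on $Z$ by $(s\cdot z)_j=s^{\deg g_j}z_j$, and put $\rho(z)=\sum_j|z_j|^{1/\deg g_j}$. The set $X=Z\cap\{\rho=1\}$ is compact and semialgebraic, and $Z\setminus\{0\}\cong X\times(0,\infty)$. Triangulate $X$. Its dimension is at most $D=\delta m-1$.

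Suppose that three $D$-simplices shared a $(D-1)$-simplex. By invariance of domain, $Z$ would fail to be a manifold along a set of dimension $\delta m-1$, which is impossible. So Theorem 3.1 gives a map $\phi:X\to\mathbb R^D$ with fibres of size at most $2D$. Set

$$\Theta(z)=\rho(z)\,\big(1,\ \phi(\rho(z)^{-1}\cdot z)\big)\in\mathbb R^{D+1}\cong\mathbb K^m,\qquad \Theta(0)=0 .$$

The first real coordinate recovers $\rho$, so this map has the required properties. $\square$

**Theorem 4.2 (Networks with few multipliers).** *Suppose that $\mathbb K[V]^G$ is finitely generated of Krull dimension $m\ge2$. There is a universal pair consisting of $m$ continuous semialgebraic inputs and $p$ polynomial multipliers, where*

$$p=3m-2\quad(\mathbb K=\mathbb R),\qquad\qquad p=5m-2\quad(\mathbb K=\mathbb C).$$

*Proof:* Take $\Theta$ from Theorem 4.1. Put $\mu=2\delta m-2$, so that $p=\mu+m$. Consider $p$-tuples $Q=(Q_1,\dots,Q_p)$ of polynomials on $\mathbb K^r$ of degree less than $\mu$.

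Let $j\le\mu$. The $j$-tuples of distinct points $z_1,\dots,z_j$ in a common fibre of $\Theta$ form a set of dimension at most $\delta m$. For each such tuple, the linear map $Q\mapsto(Q_k(z_i))$ is onto the $p\times j$ matrices. The matrices of rank less than $j$ have real codimension

$$\delta(p-j+1)\ge\delta(m+1)>\delta m.$$

So for generic $Q$, the vectors $Q(z)$ are linearly independent along every fibre of $\Theta$. Fix such a $Q$, and set $\theta=\Theta\circ g$ and $\eta=Q\circ g$.

What remains is the standard localisation argument for modules of continuous functions [14]. Let $f$ be admissible, let $K\subset V$ be compact, and let $\varepsilon>0$. On $K$ we can write $f=F\circ g$, with $F$ continuous on $L=g(K)$.

For each $y\in\Theta(L)$, linear independence gives constants $a_k(y)$ such that $F=\sum_ka_k(y)Q_k$ on $L\cap\Theta^{-1}(y)$. By compactness, the error is less than $\varepsilon$ on $L\cap\Theta^{-1}(U_y)$ for some neighbourhood $U_y$ of $y$. Take a partition of unity $\psi_i$ on $\Theta(L)$ subordinate to finitely many $U_{y_i}$, and put $H_k=\sum_ia_k(y_i)\psi_i$. Then

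$$\Big|f-\sum_k\eta_k\,H_k(\theta)\Big|<\varepsilon\quad\text{on }K.$$

Finally, approximate each $H_k$ on $\Theta(L)$ by a network with one hidden layer, and merge the hidden layers. The $\eta_k$ are bounded on $K$, so this gives an approximation of the form (1). $\square$

For the roots of unity of Section 2, the number of multipliers drops from at least $k^{m-1}$ to $5m-2$, for every $k$. For the algebra $\mathbb C[V^4]^{SO(4)\times S_3}$ of [1], which has $m=10$, the $72$ secondaries can be replaced by $48$ multipliers.

## 5 Lower bounds

The bounds on universal pairs below allow arbitrary continuous invariant inputs and multipliers. First, the number of inputs cannot be reduced.

**Theorem 5.1 (Fewer inputs).** *No universal pair has fewer than $m$ inputs.*

*Proof:* The Jacobian of $g$ has generic rank $m$, so $g$ is injective on some cube in $V$ of real dimension $\delta m$. A continuous map from this cube to a Euclidean space of smaller dimension has an infinite fibre, by Hurewicz's theorem on dimension-lowering maps [15]. This contradicts Lemma 2.1. $\square$

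For the multipliers we use an obstruction that goes back to Thom and Wu (see [16]). We prove it in Appendix A. Similar calculations on configuration spaces are used for regular embeddings in [17].

**Lemma 5.2.** *Let $\xi$ be a real vector bundle of rank $a$ over a compact manifold. Suppose that a disc bundle of $\xi$ has a continuous map to $\mathbb R^{a+k}$ which is injective on each fibre. Then, for all $j>k$, the inverse Stiefel–Whitney class $\bar w_j(\xi)$ vanishes, and the inverse Chern class $\bar c_j(\xi\otimes\mathbb C)$ vanishes modulo $3$.*

**Theorem 5.3 (Sign symmetry).** *Let $G=\{\pm1\}$ act on $V=\mathbb K^m$, where $m=2^l+1$ and $l\ge1$. Every universal pair with $m$ inputs has $p\ge m-2$.*

*Proof:* Let $\Sigma$ be the unit sphere of $V$, and consider the bundle $\xi=(\Sigma\times V)/G$ over $\mathbb{RP}^{\delta m-1}$. By Lemma 2.1, the map $[x,v]\mapsto(\theta,\eta)(x+v)$ is injective on each disc $|v|\le1/2$. So Lemma 5.2 applies with $k=\delta p$.

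The bundle is a sum of $\delta m$ tautological line bundles. Let $s$ be the $\delta$-th power of the generator of mod $2$ cohomology. Then $s^{m-1}\ne0$ and

$$\bar w(\xi)=(1+s)^{-m}=(1+s^{m-1})^{-1}(1+s)^{-1}.$$

The coefficient of $s^{m-2}$ is $1$. Hence $\delta(m-2)\le\delta p$. $\square$

We next treat identical particles in four dimensions.

**Theorem 5.4 (Identical particles).** *Let $\Lambda$ be the orthogonal or special orthogonal group of a non-degenerate symmetric bilinear form on $\mathbb K^4$. Let $G=\Lambda\times S_n$ act on $(\mathbb K^4)^n$, with $n\ge4$, so that $m=4n-6$. The least number $p_n$ of multipliers in a universal pair with $m$ inputs satisfies*

$$
2\Big\lfloor\frac{n-4}3\Big\rfloor\le p_n\le12n-20\quad(\mathbb K=\mathbb R),\qquad
\Big\lfloor\frac{n-4}3\Big\rfloor\le p_n\le20n-32\quad(\mathbb K=\mathbb C).
$$

*Proof:* The upper bounds follow from Theorem 4.2.

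For the lower bounds, choose a basis of $\mathbb K^4$ whose vectors have distinct squares. The Gram map $(\mathbb K^4)^4\to\mathbb K^{10}$ is a submersion at this basis. So there is a ten-dimensional affine subspace $W'$ through the basis on which the Gram map is injective near that point. Put $W=W'\times(\mathbb K^4)^{n-4}$, an affine space of dimension $m$, and let $W_0$ be its vector space of translations.

Let $s=\lfloor(n-4)/3\rfloor$. We define a compact set $K\subset W$ of configurations as follows.

- The first four momenta are the chosen basis.
- The next $3s$ form $s$ triples. Each is a small equilateral triangle of fixed size and centre, in an arbitrary real two-plane, for the auxiliary Euclidean metric on $\mathbb R^4\subset\mathbb K^4$.
- Any remaining momenta are fixed.

Choose these data so that, throughout $K$, all momenta are distinct and the first four squares differ from all the other squares. Then $K\cong V_2(\mathbb R^4)^s$, a product of manifolds of orthonormal two-frames. The group $\Gamma=(\mathbb Z/3)^s\subset S_n$ acts freely on $K$ by rotating the frames.

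The map $g$ is injective on the balls in $W$ of some fixed small radius about points of $K$. Indeed, two configurations with the same value of $g$ have Gram matrices related by a permutation. If they lie in one such ball, the squares force the permutation to fix the first four indices, and so the first four momenta agree. The other momenta are determined by their dot products with these four, so they agree up to the permutation. Since the momenta at the centre of the ball are distinct, the permutation is trivial.

By Lemma 2.1, Lemma 5.2 therefore applies to $\xi=(K\times W_0)/\Gamma$, with $k=\delta p$.

Let $L_j$ be the complex line bundle on $K/\Gamma$ given by the standard character of the $j$-th factor of $\Gamma$, and put $x_j=c_1(L_j)$ modulo $3$. Up to trivial summands, $\xi\otimes\mathbb C$ consists of $4\delta$ copies of each $L_j\oplus\bar L_j$. Thus

$$c(\xi\otimes\mathbb C)=\prod_{j=1}^s(1-x_j^2)^{4\delta}.$$

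The quotient $V_2(\mathbb R^4)/SO(2)$ is the complex quadric surface, whose hyperplane class $x$ has $x^2=2[\mathrm{pt}]$. The space $V_2(\mathbb R^4)/(\mathbb Z/3)$ is a circle bundle over it with Euler class $\pm3x$. By the Gysin sequence, the mod $3$ cohomology of the quadric injects into that of this circle bundle. The class $x_j$ is, up to sign, the pullback of $x$, so $x_j^2\ne0$ and $x_j^3=0$. By the Künneth formula,

$$\bar c_{2s}(\xi\otimes\mathbb C)=(4\delta)^s\,x_1^2\cdots x_s^2\ne0\pmod 3 .$$

Hence $2s\le\delta p$. $\square$

Theorem 3.1 is itself sharp up to a factor of $2+o(1)$. The generalised van Kampen–Flores theorem [18] says the following. If $r$ is a prime power and $k\ge(r-1)D/r$, then every continuous map to $\mathbb R^D$ from the $k$-skeleton of a large enough simplex has a fibre with at least $r$ points. For $k=D-1$ this skeleton satisfies our hypothesis, and $r$ can be any prime power up to $D$.

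Nor can "two" be replaced by "three" in the hypothesis. For any continuous real function on a cubic expander graph, the median of the vertex values is attained on a fixed proportion of the edges.

## 6 Discussion

With the minimal number $m$ of continuous inputs, the worst-case number of multipliers in (1) is at most $3m-2$ over $\mathbb R$ and $5m-2$ over $\mathbb C$. It is at least $m-2$ for infinitely many $m$. Over $\mathbb C$, the unbounded number of secondaries in an HD is therefore a cost of using polynomial inputs. It is not forced by the absence of redundant inputs.

The construction has limitations. It starts from a triangulation of the space of orbits, which may be very large, so we make no claim about the cost of evaluating $\theta$. Our inputs need not be smooth, our multipliers need not be homogeneous, and the exact unique expansion of polynomials given by an HD is lost. We also give no bound on the width $N$ needed for a given accuracy.

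Several questions remain open. Over $\mathbb R$ the degree argument of Section 2 does not apply, since most points of a complex fibre may be non-real. Can $m$ *polynomial* inputs and $O(m)$ multipliers be universal for real data? For identical particles, can inputs with small fibres be evaluated in time polynomial in $n$? Finally, the best asymptotic constant in Theorem 3.1 lies between $1$ and $2$, and we do not know its value.

## Appendix A. An obstruction to injectivity

*Proof of Lemma 5.2:* Let $A$ be the base manifold and $F$ the given map. Take $l\in\{2,3\}$, and let $\mathbb Z/l$ act by cyclic permutation on $U=\{t\in\mathbb R^l:\sum t_i=0\}$. This is a real line for $l=2$ and a complex line for $l=3$.

A point of the sphere bundle $S(\xi\otimes U)$, taken with small radius, is a non-constant $l$-tuple of vectors in one disc, with sum zero. Its image under $F$ is again non-constant. Subtracting the mean gives a nowhere-zero equivariant map

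$$S(\xi\otimes U)\to\mathbb R^{a+k}\otimes U.$$

Let $t$ be the Euler class of $U$ in $H^*(B\mathbb Z/l;\mathbb F_l)$. The Euler class $t^{a+k}$ of $\mathbb R^{a+k}\otimes U$ thus vanishes in the equivariant cohomology of the sphere bundle. By the Gysin sequence, it is a multiple of the Euler class of $\xi\otimes U$:

$$t^{a+k}=R\cdot\sum_j\chi_j\,t^{a-j}.$$

Here $\chi_j=w_j(\xi)$ for $l=2$, and $\chi_j=c_j(\xi\otimes\mathbb C)$ for $l=3$.

For $l=3$ we may discard the part of $R$ involving the exterior generator of $H^*(B\mathbb Z/3;\mathbb F_3)$. So in both cases $R\in H^*(A;\mathbb F_l)[t]$. After inverting $t$, the equation has the unique solution

$$R=\sum_j\bar\chi_j\,t^{k-j}.$$

Since $R$ contains no negative powers of $t$, we have $\bar\chi_j=0$ for $j>k$. $\square$
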